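# Exact Regularization Thresholds for the Consistency of Latent Structural Ramp Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regularization schedules make latent structural ramp loss consistent. With penalty $\gamma_n\|w\|^2/2n$ and finite label and latent spaces, consistency holds for all feature maps and distributions if and only if $\gamma_n$ is bounded away from zero and $\gamma_n/n\to0$. The theorem of McAllester and Keshet requires $\gamma_n/\ln^2n\to\infty$ and concerns a randomized predictor. Ours also covers the learned deterministic predictor, and it extends to infinite latent spaces. There, under a mild regularity condition, the exact threshold is the square of a truncated entropy integral of the feature vectors. For entropy of order $r^{-p}$ at scale $r$, the threshold is a constant if $p<2$, is $\ln^2n$ if $p=2$, and is $n^{1-2/p}$ if $p>2$. The matching lower bounds use error-correcting codes.

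## 1 Introduction

Systems for transcription, translation and object detection often predict by maximizing a linear score over an output together with an unobserved explanation of it, such as an alignment or a deformation [23]. They are judged by a task loss and trained with a regularized surrogate. We call training *consistent* if the task loss converges almost surely to the best value available to linear predictors on the given features. Convex surrogates have consistency guarantees when the class of scores is sufficiently rich [4, 17, 19]. We make no richness assumption.

McAllester and Keshet [15] proved a consistency theorem for a latent version of the structural ramp loss of [6]. They assume finite label and latent spaces and a regularization weight $\gamma_n$ growing faster than $\ln^2n$. Their conclusion concerns a rescaled predictor perturbed by Gaussian noise. The same schedule and conclusion appear for orbit loss in [11].

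Later work gives uniform bounds whose dependence on the number of outputs is a square root [5] or polylogarithmic [18]. There are related bounds for multiple-instance learning with finite bags [20] and with bags that are manifolds [1]. For finite output spaces, the vector contraction inequality of [14] bounds the uniform deviation of ramp loss by a multiple of $\gamma_n^{-1/2}$. Existing tools therefore already give consistency of the deterministic predictor when $\gamma_n\to\infty$ and $\gamma_n/n\to0$. That estimate gives nothing for bounded $\gamma_n$ or for infinite latent spaces, and it does not say which schedules fail.

Here we give necessary and sufficient conditions. The number of outputs is replaced by the metric entropy of the feature vectors available at one input. If Dudley's entropy integral [7] converges, a constant $\gamma_n$ suffices. If it diverges, $\gamma_n$ must dominate the square of the integral truncated at scale $\sqrt{\gamma_n/n}$. Sufficiency holds for every entropy profile. Necessity is proved under a regularity condition that covers all polynomial profiles. For each schedule violating the conditions we construct one fixed problem on which training fails almost surely.

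Our upper bound follows [13, 15] in comparing a margin loss with a Gaussian perturbation inside a PAC-Bayesian bound. We control the perturbation by chaining, and we discretize finitely many coordinates instead of perturbing them. Separating leading directions from a small tail is familiar from kernel methods [16], as is the use of entropy to relax regularization conditions [22].

Our lower bound uses two earlier ideas. One is to store $h$ labels in a choice among $2^h$ alternatives, as in [20]. The other is to add orthogonal sets at many scales, as in Gao's work [8, 9] on the sharpness of entropy bounds for convex hulls [2]. A large packing alone does not let a predictor fit arbitrary labels. We obtain that property by spreading an error-correcting code across the scales.

## 2 Formal Setting and Review

A *problem* consists of an input space $\mathcal X$, countable sets $\mathcal Y$ of labels and $\mathcal Z$ of latent labels, a distribution on pairs $(x,y)$, a loss $L(y,\hat y)\in[0,1]$, and a measurable feature map with $\phi(x,s)\in\ell_2$ and $\|\phi(x,s)\|\le1$. Here $s$ ranges over $\mathcal S=\mathcal Y\times\mathcal Z$, and $L(y,(\hat y,z))=L(y,\hat y)$. A separable latent space on which the features are continuous can be replaced by a countable dense subset.

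For $w\in\ell_2$ put $\Delta_w(x,s)=\sup_{s'}w^\top\phi(x,s')-w^\top\phi(x,s)$. Task loss and ramp loss are

$$L(w,x,y)=\lim_{t\downarrow0}\ \sup_{s:\,\Delta_w(x,s)\le t}L(y,s),\qquad L_{\rm ramp}(w,x,y)=\sup_s\big(L(y,s)-\Delta_w(x,s)\big).$$

For finite $\mathcal S$ these agree with [15]: the task loss is that of the highest-scoring output, with ties resolved toward larger loss. For finite $\mathcal S$ we also define $L_{\rm probit}(w,x,y)=\mathbb E_\epsilon[L(w+\epsilon,x,y)]$, where $\epsilon$ has independent standard Gaussian coordinates. For each fixed $v\in\ell_2$ the series $\epsilon^\top v$ converges almost surely.

Omitting $(x,y)$ denotes expectation. A hat and superscript $n$ denote the average over the first $n$ terms of an infinite IID sample. We write $L^*=\inf_wL(w)$.

Let $\Lambda(t)$ be the supremum in the definition of task loss. For $\alpha,t>0$,

$$\Lambda(t)-\alpha t\le L_{\rm ramp}(\alpha w,x,y)\le\max(\Lambda(t),1-\alpha t).$$

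Thus ramp loss dominates task loss, and $L_{\rm ramp}(\alpha w,x,y)\to L(w,x,y)$ as $\alpha\to\infty$. By bounded convergence,

$$L^*\le L(w)\le L_{\rm ramp}(w)\le1,\qquad \inf_wL_{\rm ramp}(w)=L^*.\tag{1}$$

Changing every score by at most $a$ changes ramp loss by at most $2a$.

Let $N_x(r)$ be the largest size of a subset of $\{\phi(x,s):s\in\mathcal S\}$ whose pairwise distances exceed $r$. A problem is *totally bounded* if, for almost every $x$, $N_x(r)$ is finite for all $r>0$. A *profile* is a nonincreasing function $H:(0,1]\to[1,\infty)$. The class $\mathcal P_H$ consists of the problems in which almost every $x$ has a finite constant $C_x$ with

$$\ln(2N_x(r))\le C_xH(r)\qquad(0<r\le1).$$

No moment of $C_x$ is assumed finite. Every $\mathcal P_H$ contains all problems with finite $\mathcal S$. Define

$$D(r)=\int_r^1\sqrt{H(t)}\,dt,$$

with $D(r)=0$ for $r>1$. We call $H$ *regular* if $D(0)<\infty$ or

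$$\limsup_{J\to\infty}\frac{D(1/J)}{D(2^{-J})}<1.\tag{2}$$

If $r^2H(r)$ is nonincreasing, then $t\mapsto D(2^{-t})$ is convex and vanishes at zero, so the ratio in (2) is at most $(\log_2J)/J$. Hence $r^{-p}$ is regular for every $p\ge0$. Condition (2) also holds when $D(r)$ grows like any fixed iterate of the logarithm of $1/r$.

Throughout, $r_j=2^{-j}$.

## 3 Consistency of Ramp Loss

Fix a schedule of numbers $\gamma_n>0$ and put $\tau_n=\sqrt{\gamma_n/n}$. The learning rule is

$$\hat w_n\in\operatorname*{argmin}_w\ \hat L^n_{\rm ramp}(w)+\frac{\gamma_n}{2n}\|w\|^2.\tag{3}$$

Comparison with $w=0$ gives $\|\hat w_n\|\le2/\tau_n$. Minimizers exist almost surely in totally bounded problems. Indeed, a bounded weakly convergent sequence converges uniformly on a totally bounded set, so the objective is weakly sequentially lower semicontinuous.

Our main theorem involves the condition

$$\gamma_n/n\to0\tag{4}$$

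and the condition

$$\begin{cases}\inf_n\gamma_n>0&\text{if }D(0)<\infty,\\[2pt] D(\eta\tau_n)^2/\gamma_n\to0\ \text{ for every }\eta\in(0,1]&\text{if }D(0)=\infty.\end{cases}\tag{5}$$

**Theorem 1** (Exact conditions for consistency). *Let $H$ be a profile.*

*(i) If (4) and (5) hold, then for every problem in $\mathcal P_H$, with probability one, every sequence of minimizers of (3) satisfies*

$$\lim_nL(\hat w_n)=\lim_nL_{\rm ramp}(\hat w_n)=L^*.$$

*(ii) If $H$ is regular and (4) or (5) fails, then there are a problem in $\mathcal P_H$ with two labels, a constant $c>0$, and integers $n_1<n_2<\cdots$ such that, with probability one, for all large $k$ every minimizer satisfies $L(\hat w_{n_k})\ge L^*+c$.*

We prove (i) in this section and (ii) in the next. We begin with a standard PAC-Bayesian inequality.

**Theorem 2** (see [3]). *Fix a measurable loss $\ell(u,x,y)\in[0,1]$, a prior $P$ on $u$, and $K\ge0$. With probability at least $1-2\delta$, every $Q$ with $KL(Q,P)\le K$ satisfies*

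$$\big|\mathbb E_{u\sim Q}[\ell(u)-\hat\ell^n(u)]\big|\le\sqrt{\frac{K+\ln(1/\delta)}{2n}}.$$

To obtain this form, apply Hoeffding's lemma, Markov's inequality and the change of measure inequality. They bound each signed deviation by $(K+\ln(1/\delta))/\lambda+\lambda/(8n)$ for any fixed $\lambda>0$. Then choose the best $\lambda$.

Now consider a totally bounded problem and enumerate $\mathcal S$. Form $T_j(x)$ by going through the vectors $\phi(x,s)$ in order, keeping each one that is farther than $r_j$ from all those already kept. Then $|T_j(x)|\le N_x(r_j)$. Let $\pi_j(x,s)$ be the first kept vector within $r_j$ of $\phi(x,s)$. These objects are measurable in $x$.

Let $\Pi_d$ set the first $d$ coordinates to zero. For integers $0\le I\le J$ and $d\ge1$ define

$$W_{I,J,d}(x)=\sum_{v\in T_I(x)}\|\Pi_dv\|+6\sum_{j=I+1}^Jr_j\sqrt{\ln(2N_x(r_j))}.$$

**Lemma 1.** $\ \mathbb E_\epsilon\big[\sup_s|\epsilon^\top\Pi_d\pi_J(x,s)|\big]\le W_{I,J,d}(x)$.

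*Proof.* Write $\pi_J=\pi_I+\sum_{j=I+1}^J(\pi_j-\pi_{j-1})$. The term $\pi_I$ contributes at most the first sum in $W_{I,J,d}$. As $s$ varies, the $j$th increment takes at most $N_x(r_j)^2$ values, each of norm at most $3r_j$. By the Gaussian maximal inequality it contributes at most

$$3r_j\sqrt{2\ln(2N_x(r_j)^2)}\le6r_j\sqrt{\ln(2N_x(r_j))}.\qquad\square$$

**Theorem 3** (Generalization bound). *Consider a totally bounded problem. Fix $R,\sigma>0$ and $I,J,d$ as above, and let $K=R^2/(2\sigma^2)+d\ln(1+2Rn)$. With probability at least $1-3\delta$, all $w$ with $\|w\|\le R$ satisfy*

$$\big|L_{\rm ramp}(w)-\hat L^n_{\rm ramp}(w)\big|\le4Rr_J+\frac4n+2\,\mathbb E_x\big[\min(1,2\sigma W_{I,J,d}(x))\big]+\sqrt{\frac{2(K+\ln(1/\delta))}n}.\tag{6}$$

*Proof.* Choose a $1/n$-net of the radius $R$ ball of $\mathbb R^d$ with at most $(1+2Rn)^d$ points. Under the prior $P$ on $\mathbb R^{\mathbb N}$, the first $d$ coordinates are uniform on this net and the others are independent $\mathcal N(0,\sigma^2)$. Under $Q_w$, the first $d$ coordinates equal a net point nearest to those of $w$, and the others are independent $\mathcal N(w_i,\sigma^2)$. Then $KL(Q_w,P)\le K$.

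Let $\ell(u,x,y)\in[0,1]$ be the ramp loss computed from the scores $u^\top\pi_J(x,s)$. Only finitely many distinct series occur for each $x$, and we assign a series the value zero on the null set where it diverges. For $u\sim Q_w$,

$$|u^\top\pi_J(x,s)-w^\top\phi(x,s)|\le Rr_J+\frac1n+\sigma|\epsilon^\top\Pi_d\pi_J(x,s)|.$$

Both losses lie in $[0,1]$, so Lemma 1 gives

$$\big|\mathbb E_{u\sim Q_w}[\ell(u,x,y)]-L_{\rm ramp}(w,x,y)\big|\le2Rr_J+\frac2n+\min(1,2\sigma W_{I,J,d}(x)).$$

The last term does not depend on $w$. With probability at least $1-\delta$, its sample average exceeds its expectation by at most $\sqrt{\ln(1/\delta)/(2n)}$. Average the display over the distribution and over the sample, and apply Theorem 2. $\square$

*Proof of Theorem 1(i).* Let $\gamma_*=\inf_n\gamma_n$. This is positive in both cases of (5), since in the second case (4) and (5) force $\gamma_n\to\infty$. Fix $\eta\in(0,1]$ and take

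$$R_n=\frac2{\tau_n},\qquad\sigma_n=\frac1{\eta\sqrt{\gamma_n}},\qquad\delta_n=\frac1{n^2}.$$

For large $n$ define $J_n$ by $\eta\tau_n/2<r_{J_n}\le\eta\tau_n$. Then $J_n\to\infty$. Monotonicity of $H$ gives

$$\beta_I:=\limsup_n\frac1{\sqrt{\gamma_n}}\sum_{j=I+1}^{J_n}r_j\sqrt{H(r_j)}\le\limsup_n\frac2{\sqrt{\gamma_n}}\int_{\eta\tau_n/4}^{r_I}\sqrt{H(t)}\,dt.$$

If $D(0)<\infty$, then $\beta_I\le2\gamma_*^{-1/2}\int_0^{r_I}\sqrt H$. If $D(0)=\infty$, then $\beta_I=0$ by (5). In either case $\beta_I\to0$.

Use the measurable constant $C_x=\sup_j\ln(2N_x(r_j))/H(r_j)$. The reverse Fatou lemma yields

$$\limsup_n\mathbb E_x\big[\min(1,2\sigma_nW_{I,J_n,d}(x))\big]\le\mathbb E_x\left[\min\left(1,\ \frac2{\eta\sqrt{\gamma_*}}\sum_{v\in T_I(x)}\|\Pi_dv\|+\frac{12\beta_I\sqrt{C_x}}\eta\right)\right].$$

The set $T_I(x)$ is a finite subset of $\ell_2$, so the sum tends to zero as $d\to\infty$. By bounded convergence, the right side tends to zero when first $d\to\infty$ and then $I\to\infty$. Fix $I$ and $d$ for which it is at most $\eta$.

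We now apply (6). We have $4R_nr_{J_n}\le8\eta$ and $R_n^2/(2\sigma_n^2)=2\eta^2n$. Also $d\ln(1+2R_nn)=O(\ln n)$, because $R_n\le2\sqrt{n/\gamma_*}$. The limit superior of the right side of (6) is therefore at most $12\eta$. By Borel–Cantelli, applied for a sequence of values of $\eta$ tending to zero,

$$\sup_{\|w\|\le2/\tau_n}\big|L_{\rm ramp}(w)-\hat L^n_{\rm ramp}(w)\big|\to0\quad\text{almost surely}.\tag{7}$$

On this event, for every fixed $w$,

$$L_{\rm ramp}(\hat w_n)\le\hat L^n_{\rm ramp}(w)+\frac{\tau_n^2}2\|w\|^2+o(1)=L_{\rm ramp}(w)+o(1).$$

Taking the infimum over $w$ and using (1) completes the proof. $\square$

## 4 Inconsistency of the Remaining Schedules

All our examples have $\mathcal Y=\{-1,1\}$ and $L(y,\hat y)=\theta\,1_{y\ne\hat y}$ for some $\theta\in(0,1]$. Put

$$f_w(x)=\sup_zw^\top\phi(x,(1,z))-\sup_zw^\top\phi(x,(-1,z)).$$

Then $L(w,x,y)=\theta\,1_{yf_w(x)\le0}$ and $L_{\rm ramp}(w,x,y)=\min(\theta,\max(0,\theta-yf_w(x)))$. Symbols $e$ with distinct subscripts denote distinct standard basis vectors.

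**Failure of (4).** Suppose that $\tau_n\ge2a$ along a subsequence, where $a\in(0,1]$. Take $\theta=1$, no latent structure, and the single feature $\phi(x,\hat y)=\hat yx/2$. Let $y=1$ always. Let $x=a$ with probability $1/3$ and $x=-a/4$ otherwise. Negative weights have task loss $L^*=1/3$, and positive weights have task loss $2/3$.

Along the subsequence, minimizers satisfy $|w|\le1/a$. Let $\hat p$ be the sample frequency of $x=a$. On this range the empirical ramp loss is $1-\hat paw$ for $w\ge0$ and $1-(1-\hat p)a|w|/4$ for $w\le0$. Almost surely $\hat p>1/5$ eventually. Each negative weight then has a larger objective than its absolute value, and zero has a larger objective than a small positive weight. So every minimizer has task loss $2/3$.

The other two cases use a common overfitting argument. Let $x$ be uniform on $[0,1)$ and let $y$ be independent of $x$ with $P(y=-1)=1/3$. For integers $n_1<n_2<\cdots$, let $M_k$ be the power of two in $[100n_k,200n_k)$. Let $\mathcal A_k$ be the partition of $[0,1)$ into $M_k$ equal half-open intervals, and let $A_k(x)$ be the interval containing $x$. These partitions are nested.

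**Lemma 2.** *Suppose that some weight vector has $f_w>0$ everywhere, and that the following hold for every $k$.*

*(a) For each $b:\mathcal A_k\to\{-1,1\}$ there is a $w$ with $b(A_k(x))f_w(x)\ge\theta$ for all $x$ and $\tau_{n_k}^2\|w\|^2/2\le\theta/20$.*

*(b) If $\|w\|\le2/\tau_{n_k}$ and $A_k(x)=A_k(x')$, then $|f_w(x)-f_w(x')|\le\theta/4$.*

*Then almost surely, for all large $k$, every minimizer has $P_x(f_{\hat w_{n_k}}(x)<0)\ge1/1250$ and $L(\hat w_{n_k})\ge L^*+\theta/3750$.*

*Proof.* We have $L(w)\ge\theta/3+(\theta/3)P_x(f_w(x)<0)$ and $L^*=\theta/3$. It therefore suffices to prove the first conclusion.

Write $n=n_k$. Call an example *crowded* if its interval contains another of the first $n$ examples. The expected number of crowded examples is at most $n^2/M_k\le n/100$, and moving one example changes this number by at most two. By McDiarmid's inequality and Borel–Cantelli, almost surely it is at most $0.02n$ for all large $k$. By the strong law, eventually at least $0.32n$ labels are negative.

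Choose $b$ to agree with all uncrowded examples. By (a), the minimum of the objective is at most $0.02\theta+0.05\theta=0.07\theta$. At any minimizer, at most $0.14n$ examples then have ramp loss at least $\theta/2$. Hence at least $0.16n$ uncrowded negative examples have $f_{\hat w_n}(x_i)<-\theta/2$. By (b), $f_{\hat w_n}$ is negative throughout their intervals. These intervals are distinct, so their total length is at least $0.16n/(200n)=1/1250$. $\square$

**Failure of (5) with a convergent integral.** Suppose that $\inf_n\gamma_n=0$. Set $\rho_1=1/2$. Recursively choose increasing $n_k$ with $\gamma_{n_k}\le\rho_k^2/2000$, and put $\rho_{k+1}=\min(\rho_k/2,\tau_{n_k}/32)$. Take $\theta=1$, no latent structure, and

$$\phi(x,\hat y)=\frac{\hat y}2\Big(e_0+\sum_k\rho_ke_{k,A_k(x)}\Big).$$

Then $\|\phi\|\le1$ and $f_{e_0}=1$. The vector $w=\rho_k^{-1}\sum_{A\in\mathcal A_k}b(A)e_{k,A}$ satisfies (a), since its penalty is at most $100\gamma_{n_k}/\rho_k^2\le1/20$. In (b) the difference is at most $2\|w\|\sum_{l>k}\rho_l\le8\rho_{k+1}/\tau_{n_k}\le1/4$. So Lemma 2 applies.

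Both examples so far have $|\mathcal S|=2$ and belong to every $\mathcal P_H$.

**Failure of (5) with a divergent integral.** Here the latent labels must help to fit the sample. Suppose that $h_j$ bits of entropy are available at scale $r_j$. The next lemma fits $M$ arbitrary labels at a squared norm of order $M/(\sum_jr_j\sqrt{h_j})^2$, apart from a rounding term.

**Lemma 3.** *Let $0\le I<J$ be integers with $J\ge20$ and $r_{I+1}\le1/J$. Let $h_j$, for $I<j\le J$, be nonnegative integers with $B=\sum_jr_j\sqrt{h_j}\ge2$. Let $\mathcal A$ have $M$ elements. There are a finite set $U$ and a map $\psi$ from $\mathcal A\times\{-1,1\}\times U$ to a Euclidean space with the following properties.*

*(a) We have $\psi=\sum_jr_j\psi_j$, where each value of $\psi_j$ is zero or a standard basis vector and different $j$ use different coordinates. For fixed $A$ and $t$, the partial sum $\sum_{j\le t}r_j\psi_j(A,\cdot,\cdot)$ takes at most $2^{\sum_{j\le t}h_j}$ nonzero values.*

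*(b) For each $b:\mathcal A\to\{-1,1\}$ there is a $w$ with $\|w\|^2\le r_J^{-2}+64M/B^2$ such that, for all $A$,*

$$\max_{z\in U}w^\top\psi(A,b(A),z)=1,\qquad\max_{z\in U}w^\top\psi(A,-b(A),z)\le\frac34.$$

*Proof.* Put $q_j=\lfloor Jr_j\sqrt{h_j}\rfloor$ and $q=\sum_jq_j$. Since $Jr_j\le1$, we have $q_j\le h_j$. Also

$$q\ge JB-J\ge JB/2\ge20.$$

Set $\psi_j=0$ when $q_j=0$. In the rest of the proof $j$ ranges over the levels with $q_j\ge1$.

We use the greedy code of [10], with bits written as $\pm1$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most $2^qe^{-q/8}$ words of length $q$. Hence there are at least $e^{q/8}$ words at pairwise distance at least $q/4$. Put $m=\lceil q/8\rceil$. As $q\ge20$, we have $e^{q/8}\ge2^m$, so we can assign a different one of these words to each $m$-bit message. Call the assigned words codewords. Cut each codeword into segments of lengths $q_j$.

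Divide $\mathcal A$ into $\lceil M/m\rceil$ groups of size at most $m$, and give the members of each group distinct message positions. A *cell* at level $j$ has $p_j=\lfloor h_j/q_j\rfloor\ge h_j/(2q_j)$ slots, each holding $q_j$ bits. At every level, give each group its own slot. The number of cells needed at level $j$ is

$$K_j=\left\lceil\frac{\lceil M/m\rceil}{p_j}\right\rceil=\left\lceil\frac M{mp_j}\right\rceil\le1+\frac{16Mq_j}{qh_j}.\tag{8}$$

Let $c_j(A)$ be the cell containing the level $j$ slot of the group of $A$.

Let $U=\prod_j\{-1,1\}^{p_jq_j}$. Given $A$, we read $z=(z_j)\in U$ as a guess of the contents of the cells $c_j(A)$. Extract from each $z_j$ the slot belonging to the group of $A$, and concatenate these segments. Say that $z$ *supports* $\hat y$ at $A$ if the result is a codeword whose message has $\hat y$ in the position of $A$. Define

$$\psi_j(A,\hat y,z)=\begin{cases}e_{j,c_j(A),z_j}&\text{if $z$ supports $\hat y$ at $A$},\\0&\text{otherwise}.\end{cases}$$

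For fixed $A$, a nonzero partial sum is determined by $(z_j)_{j\le t}$. Since $p_jq_j\le h_j$, this proves (a).

Given $b$, encode its values on each group and write the segments in that group's slots. Fill unused message positions and unused slots arbitrarily. Let $z^*_{j,c}$ be the resulting content of cell $c$ at level $j$, and set

$$w=\sum_j\sum_{c=1}^{K_j}\frac{q_j}{qr_j}\,e_{j,c,z^*_{j,c}}.$$

If $z$ supports $\hat y$ at $A$, its score is the sum of $q_j/q$ over the levels where $z_j=z^*_{j,c_j(A)}$. Otherwise its score is zero. The correct guess supports $b(A)$ and scores $1$. A guess supporting $-b(A)$ yields a different codeword, which is wrong in at least $q/4$ positions. The segments containing those positions have total length at least $q/4$, so this guess scores at most $3/4$.

Finally, (8) and $q_j^2\le J^2r_j^2h_j$ give

$$\|w\|^2=\sum_j\frac{K_jq_j^2}{q^2r_j^2}\le\frac1{r_J^2}+\frac{16M}{q^3}\sum_jq_j\frac{q_j^2}{r_j^2h_j}\le\frac1{r_J^2}+\frac{16MJ^2}{q^2}\le\frac1{r_J^2}+\frac{64M}{B^2}.\qquad\square$$

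*Proof of Theorem 1(ii).* The first two examples leave the case where (4) and (2) hold, $D(0)=\infty$, and there are $\eta\in(0,1]$ and $\kappa_0>0$ with $D(\eta\tau_n)^2\ge\kappa_0\gamma_n$ for infinitely many $n$. We consider only large $n$ from this set.

Define $J$ by $\eta\tau_n/2<r_J\le\eta\tau_n$, and put $I=\lceil\log_2J\rceil-1$. Then $r_{I+1}\le1/J<r_I$, and both $I$ and $J$ tend to infinity with $n$. Write $H_j=\lceil H(r_j)\rceil$. Take $h_{I+1}=H_{I+1}$, and $h_j=H_j-H_{j-1}$ for $I+1<j\le J$. With $B$ as in Lemma 3,

$$D(2^{-J})-D(1/J)\le\sum_{j=I+1}^Jr_j\sqrt{H_j}\le\sum_{j=I+1}^Jr_j\sum_{i=I+1}^j\sqrt{h_i}\le2B.$$

By (2), the left side is at least a fixed positive multiple of $D(2^{-J})\ge D(\eta\tau_n)$. Thus for large $n$ in our set, Lemma 3 applies and $B^2\ge\kappa\gamma_n$ for a fixed $\kappa>0$. Choose $\theta\in(0,1]$ so small that

$$32\theta^2\left(\frac4{\eta^2}+\frac{12800}\kappa\right)\le\frac\theta{20}.\tag{9}$$

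Select $n_1<n_2<\cdots$ among these $n$, with associated values $I_k,J_k,B_k$, so that $I_k$ increases and

$$H_{I_k+1}\ge k,\qquad r_{I_{k+1}}\le\theta\tau_{n_k}/16.\tag{10}$$

This is possible because $H$ is unbounded. Apply Lemma 3 to $\mathcal A_k$ to obtain $U_k$ and $\psi^k$. Place these maps on disjoint sets of coordinates, none containing $e_0$. Let $\mathcal Z$ be the disjoint union of the $U_k$, and set

$$\phi(x,(\hat y,z))=\tfrac12\big(\hat ye_0+\psi^k(A_k(x),\hat y,z)\big)\qquad(z\in U_k).$$

Since $\|\psi^k\|\le r_{I_k}$, we have $\|\phi\|\le1$. Also $f_{e_0}=1$.

We first check membership in $\mathcal P_H$. Given $r\in(0,1]$, choose the integer $t\ge0$ with $r_{t+1}<r\le r_t$. The part of any $\psi^k$ at levels above $t$ has nonnegative coordinates and squared norm at most $r_t^2/3$. Two feature vectors with the same $\hat y$ and the same partial sum through level $t$ are therefore within $\frac12\sqrt{2/3}\,r_t<r$ of each other.

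Only indices $k$ with $I_k<t$ give nonzero partial sums, and by (10) there are at most $H_t$ such indices. By Lemma 3(a), each gives at most $2^{H_t}$ values. Hence

$$N_x(r)\le2(1+H_t2^{H_t})\le2\cdot4^{H_t}.$$

As $H_t\le2H(r)$, this gives $\ln(2N_x(r))\le5H(r)$.

For hypothesis (a) of Lemma 2, multiply the vector from Lemma 3(b) by $8\theta$. Latent labels outside $U_k$ score zero. The best score of the label $b(A_k(x))$ is $4\theta$, and that of the opposite label is at most $3\theta$. The penalty is at most

$$32\theta^2\tau_{n_k}^2\left(r_{J_k}^{-2}+\frac{64M_k}{B_k^2}\right),$$

which is at most $\theta/20$ by (9).

For hypothesis (b), replace $\psi^l$ by zero for all $l>k$. When $\|w\|\le2/\tau_{n_k}$, this changes $f_w$ by at most $\|w\|r_{I_{k+1}}\le\theta/8$. The modified function is constant on each interval of $\mathcal A_k$, so (b) holds. Lemma 2 completes the proof. $\square$

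## 5 A Comparison of Thresholds

We first return to the setting of [15].

**Corollary 1** (Finite label and latent spaces). *Fix positive numbers $\alpha_n\to\infty$. The following are equivalent.*

*(a) $\inf_n\gamma_n>0$ and $\gamma_n/n\to0$.*

*(b) For every problem with finite $\mathcal S$, $L(\hat w_n)\to L^*$ almost surely.*

*(c) For every problem with finite $\mathcal S$, $L_{\rm probit}(\alpha_n\hat w_n)\to L^*$ almost surely.*

*Proof.* Theorem 1(i) with $H=1$ shows that (a) implies (b). It also gives (c), once we know that

$$L^*\le L_{\rm probit}(\alpha w)\le L_{\rm ramp}(w)+2|\mathcal S|/\alpha.$$

For the upper bound, bound the task loss of the scores of $w+\epsilon/\alpha$ by their ramp loss, and use $\mathbb E\max_s|\epsilon^\top\phi(x,s)|\le|\mathcal S|$. For the lower bound, let $\epsilon^{(d)}$ retain the first $d$ coordinates of $\epsilon$. Task loss is upper semicontinuous in the finite score vector, so the reverse Fatou lemma gives

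$$L^*\le\limsup_d\mathbb E[L(\alpha w+\epsilon^{(d)})]\le L_{\rm probit}(\alpha w).$$

If (a) fails, one of the first two examples of Section 4 refutes (b). In both examples $f_w(x)$ is linear in $w$, so Gaussian noise preserves a nonzero sign with probability at least $1/2$. Along the bad subsequence, the excess probit loss is then at least $1/6$ in the first example and at least $1/7500$ in the second. This refutes (c). $\square$

The conclusion of Theorem 3 of [15] is (c) with $\alpha_n=\ln n$. Its hypothesis $\gamma_n/\ln^2n\to\infty$ can thus be replaced by $\inf_n\gamma_n>0$, and by nothing weaker.[^1]

**Corollary 2** (Polynomial entropy). *Let $H(r)=r^{-p}$ with $p\ge0$. Rule (3) is consistent on all of $\mathcal P_H$ if and only if $\gamma_n/n\to0$ and*

$$\begin{cases}\inf_n\gamma_n>0&\text{when }p<2,\\ \gamma_n/\ln^2n\to\infty&\text{when }p=2,\\ \gamma_n/n^{1-2/p}\to\infty&\text{when }p>2.\end{cases}$$

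*Proof.* These profiles are regular, so we need only rewrite (5), assuming (4). For $p<2$ the integral converges. For $p>2$, $D(r)^2$ is asymptotic to a constant times $r^{2-p}$, and (5) becomes $n^{(p-2)/2}/\gamma_n^{p/2}\to0$.

For $p=2$, (5) becomes $\gamma_n/\ln^2(n/\gamma_n)\to\infty$. Both this and the stated condition force $\gamma_n\to\infty$. Where $1\le\gamma_n\le\sqrt n$, the two logarithms agree within a factor of two. Where $\sqrt n<\gamma_n<n$, both ratios are at least $\sqrt n/\ln^2n$. $\square$

For example, let $\mathcal Y$ be finite and let the features be Lipschitz in the latent variable. If that variable ranges over a bounded finite-dimensional set, as part positions do, then constant $\gamma_n$ is consistent. If it ranges over uniformly bounded, uniformly Lipschitz deformation fields on $[0,1]^m$ with the supremum metric, then $H(r)=r^{-m}$ applies [12]. The $\ln^2n$ condition of [15] is therefore the exact one for the entropy class containing planar deformations.

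We finally ask how far ramp loss can go when the profile is unknown. Consider the following *hold-out rule*. For $k=1,\dots,n$, let $\hat w_{n,k}$ be a measurably chosen minimizer of (3) with $n/k$ in place of $\gamma_n$. Return a candidate with the least average task loss on examples $n+1,\dots,2n$.

**Theorem 4.** *No schedule is consistent on all totally bounded problems, but the hold-out rule is. Without total boundedness, there is a problem with $L^*=0$ in which, for every sample and every positive regularization weight, minimizers exist and all have task loss $1/2$.*

*Proof.* For the first claim we may assume (4). Choose a subsequence with $\tau_{n_k}\le1/2$, and let

$$H(r)=r^{-2}\max\big(\{1\}\cup\{\gamma_{n_k}:2\tau_{n_k}\ge r\}\big).$$

This is finite by (4), and it is regular because $r^2H(r)$ is nonincreasing. We have $D(0)=\infty$ and $D(\tau_{n_k})\ge\sqrt{\gamma_{n_k}}\ln2$. So (5) fails and Theorem 1(ii) applies.

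For the hold-out rule, fix $k$. Apply (6) with $R=2\sqrt k$, fixed $I=J$, $d=1$, $\sigma=n^{-1/4}$ and $\delta=n^{-2}$. Letting $n\to\infty$ and then $J\to\infty$ proves almost sure uniform convergence on this ball. Hence

$$\limsup_nL(\hat w_{n,k})\le\inf_w\Big(L_{\rm ramp}(w)+\frac{\|w\|^2}{2k}\Big).$$

The right side tends to $L^*$ as $k\to\infty$. By Hoeffding's inequality conditional on the first $n$ examples, a union bound, and Borel–Cantelli, the validation losses of all $n$ candidates differ from their task losses by a uniform $o(1)$ almost surely. This proves consistency.

The last example is in the spirit of the failures of empirical minimization in [21]. Let $x$ be uniform on $[0,1)$, let $y=1$, and use binary zero-one loss. The latent labels are a symbol $0$ and all $\pm1$-valued dyadic step functions $b$ with integral zero. Set

$$\phi(x,(\hat y,0))=\hat ye_0/4,\qquad\phi(x,(\hat y,b))=1_{b(x)=\hat y}\,e_b.$$

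Then $f_{e_0}=1/4$, so $L^*=0$. The best score of label $-1$ is always nonnegative. Thus $f_w(x)\le\|w\|$, and for $w\ne0$ equality holds exactly when $w=\|w\|e_b$ with $b(x)=1$.

The objective is therefore at least $\max(0,1-\|w\|)+\tau_n^2\|w\|^2/2$. This is minimized only at the norm $t=\min(1,\tau_n^{-2})>0$. Some $b$ equals $1$ on the whole sample, and $te_b$ attains the bound. Every minimizer must then have norm $t$ and $f_w(x_1)=t$. It has the form $te_b$, whose task loss is $1/2$. $\square$

## 6 Discussion and Open Problems

We have characterized the consistent regularization schedules for latent structural ramp loss, both for finite output spaces and for every regular entropy class. The proof of Theorem 1(i) also applies to weight vectors whose objective is within $o(1)$ of the minimum. By (7), empirical ramp loss is asymptotically accurate even at local minima, provided their objective is no larger than that of zero.

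The necessity statements concern classes of problems, and an individual problem may tolerate less regularization. Necessity in the divergent case also uses (2), which lets us discard coarse levels whose cells may be too small to hold a segment of a codeword. We do not know whether (5) is necessary for every irregular profile.

Bound (6) was designed to locate the consistency threshold, and we do not claim that it gives optimal convergence rates. Those rates remain to be determined for infinite latent spaces. It would also be useful to know whether early stopping of subgradient descent has thresholds governed by the same entropy integral.

## Footnotes

[^1]: The other hypothesis is printed in [15] as $\gamma_n/(n\ln n)\to0$. The proof there needs $\gamma_n/n\to0$ to remove the term $\gamma_n\alpha^2/2n$ from its equation (14). Corollary 1 shows that this stronger requirement is necessary.
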